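# Private FDML: Every Learnable Additive Model Can Be Learned Privately over Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature distributed machine learning (FDML), several parties hold different features of the same samples. Each trains a local model of its choice and shares only noisy local predictions. We prove that this design can combine differential privacy with the centralized learning rate for arbitrary local model classes. These include classes, such as thresholds and decision trees on real features, that no private algorithm can learn if it must publish its model.

Our first protocol sends at most one bit per party per sample, tolerates bounded staleness, and uses each class only through a non-private optimization oracle. For the squared loss, its excess risk is $O(\log(1/\delta)/\varepsilon)$ times a Rademacher-type complexity of the joint class, for any number of parties. For smooth convex losses, including the logistic loss, this factor is raised to the number of parties. Our second protocol is purely private and has excess squared loss $\tilde O(\sqrt{d/n}/\varepsilon)$ for local classes of pseudo-dimension $d$. A lower bound for all interactive protocols shows that both squared-loss rates are optimal in the worst case, up to logarithmic factors. For the squared loss, an additive class is therefore learnable with pure privacy over distributed features exactly when it is learnable from pooled data without privacy.

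## 1 Introduction

Organizations often record different facts about the same people and cannot pool their records. For this situation, Hu, Niu, Yang and Zhou [1] proposed FDML, in which the joint score is a sum of local predictions. Each party may use any local model, and that model is never disclosed. For further protection, noise is added to the predictions exchanged in training. This last step is tested experimentally in [1] but has no privacy proof. The convergence result there concerns noiseless training with a convex parameterization.

A proof is difficult because one record influences the local model, and through it the predictions on all other records. Existing analyses control this influence through the model parameters. Making the local models themselves private cannot work in general, since even thresholds on the real line have no private learner [8].

We ask whether keeping the models local removes this obstacle. We look for a protocol with four properties:

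- Everything a party sends during training is differentially private, even if all the others collude and have unlimited computing power.
- The local classes are arbitrary, and need no convex or smooth parameterization.
- The excess risk decreases at the rate that uniform convergence gives for non-private training on pooled data.
- The only messages from the parties are noisy local predictions, and no public data is used.

We construct such a protocol. It rests on the following fact. Give each training sample a bounded weight plus Laplace noise, select the best local model for these weights, and average over the noise. If one record is replaced, the *entire vector of $n$ training predictions* moves by at most $\sqrt{12}$ in Euclidean norm. This holds for every bounded class and every $n$. Under a random sample schedule, a whole training run therefore leaks about as much as a constant number of noisy predictions on the replaced record.

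We then obtain pure privacy for the squared loss by a different method. A party first samples its message from an exponential mechanism, and afterwards adopts the model that best explains that message. We show that the message behaves almost like an unbiased noisy prediction of the adopted model.

## 2 Related Work

**Private Learning over Distributed Features.** Hu, Liu, Kong and Niu [2] prove a privacy guarantee for an ADMM method with linear local models. Wang et al. [3] perturb the intermediate results of generalized linear models. Other systems perturb neural embeddings [4], or train trees under a relaxed form of local privacy [5]. The closest statistical result is that of Auddy, Cai and Chakraborty [6]. For two-party linear regression with well-conditioned covariance, they find the minimax rate $\tilde\Theta(d/(n\varepsilon^2))$ among interactive sample-splitting protocols. In that model their rate is faster than ours. Our results need no linear model and no assumption on the distribution. To our knowledge, no earlier protocol with an information-theoretically private transcript has vanishing excess risk for all learnable local classes. Without privacy, general classes can be combined by exchanging predictions [7].

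**Learning without Publishing the Model.** We use the multi-party privacy notion of [13]. A party's output may depend freely on its own data, as in joint differential privacy [14]. Private prediction [9, 10, 11] also avoids the barrier of [8] by withholding the model, but there one curator sees complete records. Block et al. [12] average perturbed minimizers to obtain stability on a *public* unlabeled sample. In our setting, the points carrying the perturbation are the private records themselves.

**Tools.** Our first protocol follows the perturbed leader [15], viewed as the gradient of a smoothed support function [16]. Perturbations placed on sample points appear in [17, 18]. We also use random Fourier features [19] and Rényi privacy accounting [20]. The second protocol combines Frank–Wolfe iterations [24], the exponential mechanism [21] and Shtarkov's normalized maximum likelihood [22]. Its analysis uses the data processing inequality for maximal leakage [23]. The lower bound adapts the information argument of Hadar et al. [25], and a related bound for linear regression appears in [6].

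## 3 Problem Formulation

There are $m$ parties and $n\ge2$ independent samples $(\xi_i^1,\dots,\xi_i^m,y_i)$ from an unknown distribution. Party $j$ holds $\xi_1^j,\dots,\xi_n^j$. As in [1], all parties know the labels. Party $j$ has a class $\mathcal H_j$ of functions from its feature space to $[-1,1]$. Given weights $a_j>0$ with $\sum_ja_j=1$, the joint class $\mathcal P$ consists of the scores
$$p(\xi)=\sum_{j=1}^m a_j\alpha^j(\xi^j),$$
where each $\alpha^j$ is a member of $\mathcal H_j$ or a mixture of members. We assume that maxima over $\mathcal H_j$ are attained and can be selected measurably.

The loss $\ell(s,y)$ is convex in $s\in[-1,1]$. It absorbs the link function and the scale of the score. Write $L(p)=\mathbb E\,\ell(p(\xi),y)$. At the end of a protocol, each party keeps its own component of a score $\hat p$. The *excess risk* is $\mathbb EL(\hat p)-\inf_{p\in\mathcal P}L(p)$.

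**Privacy.** Fix a party $j$. An adversary controls the server and all other parties, and may deviate from the protocol. Let $P,P'$ be the laws of its view for two inputs of party $j$ that differ in one record $\xi_i^j$. The protocol is *$(\varepsilon,\delta)$-private* if always $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Throughout, $0<\varepsilon\le1$. This definition covers training. It does not cover a later release of the models or of their exact predictions.

**Complexity.** Let $Z_1,\dots,Z_n$ be independent with density $\frac12e^{-|z|}$, and define
$$\mathfrak R_n=\frac1n\,\mathbb E\sup_{p\in\mathcal P}\sum_{i=1}^nZ_i\,p(\xi_i).$$
Replacing $Z_i$ by its sign gives the Rademacher complexity $R_n$. Jensen's inequality and the contraction principle give $R_n\le\mathfrak R_n\le(1+\ln n)R_n$.

The logarithm is usually absent. If $R_k\le\sqrt{d/k}$ for all $k\le n$, then writing $|Z_i|=\int_0^\infty\mathbf 1[|Z_i|>x]\,dx$ gives
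$$\mathfrak R_n\le\frac1n\int_0^\infty\sqrt{dne^{-x}}\,dx=2\sqrt{d/n}.\tag{1}$$

**Assumption 1.** One of the following holds, where $\ell'$ is the derivative in $s$.

- **(Q)** $\ell(s,y)=\frac12(s-y)^2$ and $|y|\le1$. In this case set $\Lambda=2$ and $\Omega=1$.
- **(S)** There are $\Lambda>0$, $\Omega\ge1$ and, for each $y$, a law $\mu_y$ on pairs $(\omega,\phi)$ such that $\mathbb E\,\omega^2\le\Omega^2$ and $\ell'(s,y)=\Lambda\,\mathbb E\cos(\omega s+\phi)$ on $[-1,1]$.

In both cases $|\ell'|\le\Lambda$. Condition (S) holds whenever the first four derivatives of $\ell$ in $s$ are continuous and bounded uniformly in $y$, as for the logistic loss. To see this, extend $\ell'$ to a $2\pi$-periodic $C^3$ function $\sum_{k\ge0}c_k\cos(ks+\phi_k)$ with $c_k\ge0$. By Parseval and Cauchy–Schwarz, $\sum_k(1+k^2)c_k$ is bounded uniformly in $y$. Give $(k,\phi_k)$ mass $c_k/\Lambda$, and put the remaining mass on $(0,\pi/2)$.

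## 4 Perturbed Leaders for FDML

### 4.1 The Synchronous Algorithm

The shared state is a vector $\theta\in[-1,1]^n$, with one weight per sample. Given $\theta$, the model of party $j$ is
$$\alpha^j_\theta=\mathbb E_Z\Big[\arg\max_{h\in\mathcal H_j}\sum_{i=1}^n(\theta_i+Z_i)\,h(\xi_i^j)\Big],\tag{2}$$
where functions are averaged pointwise.

Each step draws an unused sample $i$ uniformly at random. Party $j$ computes $u_j=\alpha_\theta^j(\xi_i^j)$ and sends an independently randomized sign $b_j$. The server turns the signs into a number $g\in[-1,1]$ and sets $\theta_i=-g$. A parameter $\gamma\le1/8$ controls the noise.

- Under (Q), $\mathbb Eb_j=\gamma u_j$ and $g=\frac12\big(\sum_ja_jb_j-\gamma y_i\big)$. Set $G=2/\gamma$.
- Under (S), public coins supply $(\omega,\phi)\sim\mu_{y_i}$ and phases $\phi_1,\dots,\phi_m$ that are uniform subject to $\sum_j\phi_j=\phi$ modulo $2\pi$. Then $\mathbb Eb_j=\gamma\cos(\omega a_ju_j+\phi_j)$ and $g=\prod_jb_j$. Set $G=\frac\Lambda2(2/\gamma)^m$.

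In both cases $G\ge\Lambda$, and given $\theta$ and $i$,
$$G\cdot\mathbb Eg=\ell'\Big(\sum_ja_ju_j,\;y_i\Big).\tag{3}$$
Under (S), this follows by expanding the cosines into exponentials. Only the two terms with all signs equal survive the average over phases, so $\mathbb E\prod_j\cos(x_j+\phi_j)=2^{1-m}\cos(\sum_jx_j+\phi)$.

### 4.2 The Asynchronous Algorithm

For a staleness bound $\tau\ge0$, step $t$ uses the state $\theta_{t-\tau}$. A fast party can then work up to $\tau$ steps ahead of a slow one.

The schedule must not be known in advance. We assume that the public coins of step $t$, including the sample index, are drawn honestly after the parties have received $\theta_{t-\tau}$. A server that follows the protocol can draw them. Against a deviating server they must come from a public random beacon.

## 5 Distributed Implementation

### 5.1 Implementation

> **Algorithm 1.** Set $T=\lfloor n/2\rfloor$ and $\theta_t=0$ for $t\le1$. For $t=1,\dots,T$:
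>
> 1. **Public coins:** draw $i(t)$ uniformly from the set $U_t$ of unused indices. Under (S), also draw the frequency and phases.
> 2. **Party $j$:** send the sign $b_j$ for the prediction $\alpha^j_{\theta_{t-\tau}}(\xi^j_{i(t)})$.
> 3. **Server:** broadcast $g_t$. Each party clips it to $[-1,1]$ and sets $\theta_{t+1}=\theta_t-g_te_{i(t)}$.
>
> **Output:** party $j$ keeps $\hat\alpha^j=\frac1T\sum_t\alpha^j_{\theta_{t-\tau}}$.

The expectation in (2) need not be computed. An oracle for the inner maximization is enough.

Under (Q), draw one fresh secret $Z$ and use its maximizer in place of $\alpha_\theta^j$. The sign has exactly the same law. A second independent oracle call per step supplies the models to be averaged in the output, which adds at most $1/(2T)$ to the risk. One can also protect the labels in this case, by replacing $\gamma y_i$ with a random sign of that mean.

Under (S), replace $u_j$ by the average of $n$ independent signs of mean $u_j$, each produced by one oracle call. By monotone coupling, $\mathbb Eb_j$ remains $\gamma|\omega|$-Lipschitz in $u_j$ and bounded by $\gamma$. The privacy proof uses nothing else about the encoding. The bias in (3) is at most $\Lambda\Omega/\sqrt n$. With the output sampled as above, the risk grows by $O(\Lambda\Omega/\sqrt n)$.

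### 5.2 Pure Privacy

The second protocol is for loss (Q) and needs no beacon. Let
$$K_j=\{(h(\xi^j_1),\dots,h(\xi^j_n)):h\in\mathcal H_j\}.$$
For a set $A$ of active samples, a rate $q$ and $u\in[-1,1]^n$, let $P_u^q$ be the following product law on $\{0,\pm1\}^n$. For $i\in A$, the symbol $w_i$ equals $\pm1$ with probability $q(1\pm\gamma u_i)/2$, and is $0$ otherwise. For $i\notin A$, $w_i=0$. Thus $P_u^q$ reports noisy predictions on a random mini-batch.

> **Algorithm 2.** Given an integer $T\ge2$, set $M=\lceil\log_2T\rceil$, $\gamma=\varepsilon/(22M)$, $\beta=\gamma^2/T^2$ and $\theta_1=0$. For $t=1,\dots,T$:
>
> 1. **Server:** broadcast $\theta_t$ and $q_t=e^{-x_t}/T$, where $x_t$ is freshly uniform on $[0,1]$.
> 2. **Party $j$:** let $A$ be the set of samples on which it has sent fewer than $M$ nonzero symbols. Send $w_t^j$ drawn from
> $$Q(w)=\frac{\max_{u\in K_j}e^{\beta\langle\theta_t,u\rangle}P_u^{q_t}(w)}{\mathcal N(q_t)},\tag{4}$$
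> where $\mathcal N(q_t)$ is the normalizer. Keep a model $h_t^j$ whose prediction vector $u_t^j$ attains the maximum at $w_t^j$.
> 3. **Server:** set $\theta_{t+1}=\theta_t+y-\sum_ja_jw_t^j/(\gamma q_t)$, where $y$ is the label vector.
>
> **Output:** party $j$ keeps $\hat\alpha^j=\frac1T\sum_th_t^j$.

In an honest run, $\|\theta_t\|_\infty\le T+eMT/\gamma\le4MT/\gamma$. Each party enforces this bound, and the range of $q_t$, by clipping.

## 6 Privacy and Convergence Analysis

**Theorem 1.** *Let Assumption 1 hold, let $0<\delta<1$, and set $\gamma=\varepsilon/(4\Omega\ln(e^2/\delta))$. For all classes $\mathcal H_1,\dots,\mathcal H_m$, Algorithm 1 is $(\varepsilon,\delta)$-private. For every distribution, its excess risk is at most*
$$10\,G\,\mathfrak R_n+\Lambda\tau\sqrt{2/n}.$$
*The first term equals*
$$\frac{80\ln(e^2/\delta)}{\varepsilon}\,\mathfrak R_n\ \text{ under (Q)},\qquad 5\Lambda\Big(\frac{8\Omega\ln(e^2/\delta)}{\varepsilon}\Big)^m\mathfrak R_n\ \text{ under (S)}.$$
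*Under (Q), the choice $\gamma=\varepsilon/8$ instead gives Rényi divergence $D_2(P\|P')\le\varepsilon^2$ and first term $160\,\mathfrak R_n/\varepsilon$.*

**Theorem 2.** *Let (Q) hold. For all classes, Algorithm 2 is $(\varepsilon,0)$-private. Suppose that on every sample, each $K_j$ has an $\ell_\infty$ cover of radius $\eta\ge0$ and size at most $e^D$, where $1\le D\le n$. Then for every distribution, the excess risk is at most*
$$C\ln T\,\Big(\frac1T+\frac{TD}{\gamma^2n}+\frac\eta\gamma\Big),\tag{5}$$
*where $C$ is a universal constant. For $T=\max\{2,\lceil\varepsilon\sqrt{n/D}/\ln n\rceil\}$, the excess risk is*
$$O\Big(\frac{\ln^2n}{\varepsilon}\big(\sqrt{D/n}+\eta\big)\Big).$$

Classes of pseudo-dimension $d$ allow $\eta=1/n$ and $D=O(d\ln n)$ [26, Ch. 12]. This covers trees of bounded size and ReLU networks of fixed architecture with clipped outputs. The benchmark includes all convex ensembles of such models.

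Call $\mathcal P$ *learnable* if some rule with outputs in $\mathcal P$ has excess risk tending to zero uniformly over distributions.

**Corollary 1.** *Under (Q), for any $m$ and $\varepsilon$, the class $\mathcal P$ is learnable by an $(\varepsilon,0)$-private protocol over distributed features if and only if it is learnable from pooled data without privacy.*

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $n,\varepsilon$ and integers $d\ge1$, there is a two-party class with $R_k\le\sqrt{d/k}$ for all $k$ and all distributions, on which every $(\varepsilon,\delta)$-private protocol with $\delta\le\varepsilon^2/2$ has worst-case excess squared loss at least*
$$c\min\{1,\sqrt{d/n}/\varepsilon\}.$$
*The protocol may use any number of rounds and output arbitrary local functions. The bound also holds for protocols with $D_2(P\|P')\le\varepsilon^2$. It also holds for some pair of finite local classes of size $e^{O(d\ln n)}$.*

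By (1), Theorem 1 under (Q) with $\tau=0$ is thus optimal in the worst case up to a factor $O(\ln(e^2/\delta))$. Under Rényi privacy it is optimal up to a universal constant. Theorem 2 is optimal in the worst case up to logarithms.

The proofs are in the Appendix.

## 7 Conclusions

When local models stay local, exchanging noisy predictions suffices to train every learnable additive model privately. For the squared loss, the worst-case price over the uniform convergence rate is a factor of about $1/\varepsilon$, whatever the number of parties. For smooth convex losses, the price depends on neither the sample size nor the classes.

Several questions remain. We do not claim that the factor $\varepsilon^{-m}$ under (S) is optimal. Particular classes can admit faster rates, as in [6]. Algorithm 2 handles only the squared loss, and we do not know how to sample from (4) efficiently.

## Appendix

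### Proof of Theorem 1

Fix a party and drop its index. Define
$$S(x)=\max_{u\in K}\langle x,u\rangle,\qquad\Phi(\theta)=\mathbb E\,S(\theta+Z).$$
The function $S$ is convex and Lipschitz. It is differentiable almost everywhere, and its gradient is then the maximizing vector. We may differentiate $\Phi$ through $S$ or through the Laplace density, which gives
$$(\alpha_\theta(\xi_i))_{i\le n}=\nabla\Phi(\theta)=\mathbb E\big[S(\theta+Z)\operatorname{sgn}Z\big].\tag{6}$$
We first prove two lemmas.

**Lemma 1.** *Let $\tilde\Phi$ be defined in the same way from a dataset differing in one record. For $\theta,\theta'\in[-1,1]^n$,*
$$\|\nabla\Phi(\theta)-\nabla\tilde\Phi(\theta)\|_2^2\le12,\qquad\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|_2\le\|\theta-\theta'\|_1.$$

**Proof.** The variables $\operatorname{sgn}Z_1,\dots,\operatorname{sgn}Z_n$ are orthonormal. Bessel's inequality gives $\|\mathbb E[F\operatorname{sgn}Z]\|_2^2\le\mathbb EF^2$ for every square-integrable $F$.

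If record $i$ is replaced, then $|S(x)-\tilde S(x)|\le2|x_i|$. Take $F=(S-\tilde S)(\theta+Z)$, so that $\mathbb EF^2\le4(\theta_i^2+2)\le12$, and use (6). For the second claim take $F=S(\theta+Z)-S(\theta'+Z)$, which satisfies $|F|\le\|\theta-\theta'\|_1$. $\square$

**Lemma 2.** *There are numbers $H_i(\theta)\ge0$ with $\sum_iH_i(\theta)\le\Phi(0)$ such that, for $|g|\le1$,*
$$\Phi(\theta+ge_i)\le\Phi(\theta)+g\,\partial_i\Phi(\theta)+H_i(\theta).$$

**Proof.** Put $H_i(\theta)=\mathbb E[\operatorname{sgn}(Z_i)\,\partial_iS(\theta+Z)]$. Since $\nabla S\in K$ almost everywhere,
$$\sum_iH_i(\theta)\le\mathbb ES(\operatorname{sgn}Z)\le\mathbb ES(Z)=\Phi(0).$$
The second step is Jensen's inequality with $\mathbb E|Z_i|=1$.

Now fix all coordinates of $Z$ except $Z_i$. Let $f(z)$ be the value of $S(\theta+Z)$ at $Z_i=z$, and let $F(g)=\mathbb Ef(Z_i+g)$. As $f$ is convex and Lipschitz, $df'$ is a finite nonnegative measure. Hence
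$$0\le F''(g)=\int\tfrac12e^{-|z-g|}\,df'(z)\le e^{|g|}F''(0).$$
Integrating twice gives $F(g)\le F(0)+gF'(0)+(e-2)F''(0)$ for $|g|\le1$. Integration by parts gives $F''(0)=\mathbb E[\operatorname{sgn}(Z_i)f'(Z_i)]$. Averaging over the other coordinates proves the lemma. $\square$

**Privacy.** We may hand the party's sign to the adversary as soon as the coins of that step are drawn. The likelihood ratio $dP/dP'$ is a product of one factor per step. The public coins and the adversary's moves contribute nothing to it.

Condition on the past and on the coins of step $t$. Let $\mu,\mu'\in[-\gamma,\gamma]$ be the means of the sign $b$ under the two inputs. The factor is $1+x$, where $x=b(\mu-\mu')/(1+b\mu')$. Under $P'$,
$$\mathbb Ex=0,\qquad|x|\le4\gamma,\qquad\mathbb Ex^2=\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2.$$
Let $1<\lambda\le1/(4\gamma)$. Since $|\lambda x|\le1$, we have $(1+x)^\lambda\le e^{\lambda x}\le1+\lambda x+\frac34\lambda^2x^2$. Therefore
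$$\mathbb E(1+x)^\lambda\le1+\lambda^2(\mu-\mu')^2.$$

Next average over the coins of step $t$. The state $\theta_{t-\tau}$ is already fixed. It lies in $[-1,1]^n$, because each coordinate is updated at most once. Since $|U_t|\ge n/2$, Lemma 1 gives
$$\mathbb E(\mu-\mu')^2\le\frac{\gamma^2\Omega^2}{|U_t|}\big\|\nabla\Phi(\theta_{t-\tau})-\nabla\tilde\Phi(\theta_{t-\tau})\big\|_2^2\le\frac{24\gamma^2\Omega^2}n.$$
This holds for every past. Iterating over the $T\le n/2$ steps yields
$$\mathbb E_{P'}(dP/dP')^\lambda\le\exp(12\lambda^2\gamma^2\Omega^2).\tag{7}$$

Take $\lambda=1/(4\gamma\Omega)=\ln(e^2/\delta)/\varepsilon$. Markov's inequality gives
$$P(dP/dP'>e^\varepsilon)\le e^{-(\lambda-1)\varepsilon+3/4}\le\delta,$$
which implies $(\varepsilon,\delta)$-privacy. Taking instead $\lambda=2$, $\Omega=1$ and $\gamma=\varepsilon/8$ in (7) gives $D_2(P\|P')\le\varepsilon^2$.

**Risk.** Fix $p^*\in\mathcal P$. For one party, let $u^*$ be the prediction vector of its component of $p^*$. Since $\mathbb EZ=0$, we have $\langle\theta_{T+1},u^*\rangle\le\Phi(\theta_{T+1})$. Summing Lemma 2 along the run gives
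$$\sum_tg_t\big(\partial_{i(t)}\Phi(\theta_t)-u^*_{i(t)}\big)\le\Phi(0)+\sum_tH_{i(t)}(\theta_t).\tag{8}$$
Given the data and the earlier steps, $H_{i(t)}(\theta_t)$ has mean at most $2\Phi(0)/n$. Given the data, the right side of (8) therefore has mean at most $2\Phi(0)$.

The party actually predicts with $\nabla\Phi(\theta_{t-\tau})$. By Lemma 1, this is within Euclidean distance $\tau$ of $\nabla\Phi(\theta_t)$. By (3) and Cauchy–Schwarz, substituting it in (8) changes the mean of each term by at most $(\Lambda/G)\,\tau\sqrt{2/n}$.

Let $p_t=\sum_ja_j\alpha^j_{\theta_{t-\tau}}$. Multiply the inequality for party $j$ by $Ga_j$ and sum over $j$, noting that $\sum_ja_j\mathbb E\Phi_j(0)=n\mathfrak R_n$. Using (3) and then convexity of $\ell$, we obtain
$$\sum_t\mathbb E\big[\ell(p_t(\xi_{i(t)}),y_{i(t)})-\ell(p^*(\xi_{i(t)}),y_{i(t)})\big]\le2Gn\mathfrak R_n+T\Lambda\tau\sqrt{2/n}.\tag{9}$$

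The schedule is independent of the data, so the second loss in (9) has mean $L(p^*)$. The first has mean $\mathbb EL_{U_t}(p_t)$, where $L_U$ is the average loss on the samples in $U$. Symmetrization and contraction, with $|U_t|\ge n/2$, give
$$\mathbb E\sup_{p\in\mathcal P}\big(L(p)-L_{U_t}(p)\big)\le4\Lambda R_n\le4G\mathfrak R_n.$$
Finally, $L(\hat p)\le\frac1T\sum_tL(p_t)$ and $n/T\le3$. Dividing (9) by $T$ gives
$$\mathbb EL(\hat p)-L(p^*)\le10G\mathfrak R_n+\Lambda\tau\sqrt{2/n}.\qquad\blacksquare$$

### Proof of Theorem 2

**Privacy.** Fix a party, a round and a record $i$. Put $\kappa=4\gamma M/T\le1/11$, so that $\beta\|\theta_t\|_\infty\le\kappa$. Let $B(w_{-i})$ be the numerator of (4) with coordinate $i$ deleted from both the inner product and the product law. It does not depend on record $i$. Let $P_0$ be the law of $w_i$ under $P_u^q$ when $u_i=0$. The numerator of (4) equals $B(w_{-i})P_0(w_i)$ times a factor in
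$$\big[e^{-\kappa}(1-\gamma|w_i|),\ e^\kappa(1+\gamma|w_i|)\big].$$
Consequently, $\mathcal N(q)$ equals $\sum_{w_{-i}}B(w_{-i})$ times a factor in $[e^{-\kappa}(1-\gamma q),\,e^\kappa(1+\gamma q)]$.

Since $\ln\frac{1+x}{1-x}\le3x$ on $[0,\frac12]$, replacing record $i$ changes $\ln Q(w)$ by at most $4\kappa+3\gamma(|w_i|+q)$. At most $M$ rounds have $w_i\ne0$. The total change is therefore at most $16\gamma M+3\gamma M+3\gamma\le\varepsilon$. The retained models do not influence later messages, so the protocol is $(\varepsilon,0)$-private.

**Preliminary bounds.** From now on, the data is fixed and the run is honest. The estimates above also give
$$Q(w_i\ne0)\le qe^{2\kappa}\frac{1+\gamma}{1-\gamma}\le2q.$$
If $N_i$ counts the nonzero symbols that a party sends on sample $i$, then $\mathbb E2^{N_i}\le(1+2/T)^T\le e^2$. Markov's inequality gives $\Pr(N_i\ge M)\le8/T$. Thus in every round,
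$$\mathbb E_Q\|w\|_1\le2qn,\qquad\mathbb E|A^c|\le8n/T.\tag{10}$$

We may take the cover points in $[-1,1]^n$. Put $\Gamma=D+2\gamma\eta n/T$. Grouping the vectors $u$ by their nearest cover point shows that, for $q\le2/T$,
$$\sum_w\max_{u\in K}P_u^q(w)\le e^D(1+q\gamma\eta)^n\le e^\Gamma.$$
Write $\pi(u)=e^{\beta\langle\theta_t,u\rangle}$ and $\pi^*=\max_K\pi$. Then
$$0\le\ln\big(\mathcal N(q)/\pi^*\big)\le\Gamma\qquad(q\le2/T).\tag{11}$$
Let $\hat u=\hat u(w)$ be the maximizer in (4). We have
$$\mathbb E_Q\frac{\pi^*}{\pi(\hat u)}=\frac{\pi^*}{\mathcal N(q)}\sum_wP^q_{\hat u(w)}(w)\le e^\Gamma.$$
By Jensen's inequality, the adopted model is nearly optimal in the direction $\theta_t$:
$$\mathbb E_Q\Big[\max_{u\in K}\langle\theta_t,u\rangle-\langle\theta_t,\hat u\rangle\Big]\le\Gamma/\beta.\tag{12}$$

The next lemma shows that the message is nearly unbiased for $\hat u$, although $\hat u$ is chosen after it.

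**Lemma 3.** *For $0<\lambda\le\frac12$, define*
$$J=\ln\frac{\mathcal N((1+\lambda)q)}{\mathcal N(q)}+\lambda^2\|w\|_1+\lambda\gamma q\big(3qn+\|w\|_1+|A^c|\big).$$
*Given the past and $q=q_t$, every $v\in[-1,1]^n$ satisfies*
$$\mathbb E_Q\exp\big(\lambda\langle v,w-q\gamma\hat u\rangle-J\big)\le1.$$
*Moreover, $\mathbb EJ\le\lambda\Gamma+2\lambda^2n/T+13\lambda\gamma n/T^2$.*

**Proof.** Consider the channel that keeps each nonzero symbol $w_i$ with probability $(1+\lambda v_iw_i)/(1+\lambda)$, and otherwise sets it to $0$. This channel does not depend on $u$. It maps $P_u^{(1+\lambda)q}$ to a product law $\tilde P_u$ whose active coordinates satisfy
$$\tilde P_u(w_i=\pm1)=\tfrac q2(1\pm\gamma u_i)(1\pm\lambda v_i),\qquad\tilde P_u(w_i=0)=1-q-q\lambda\gamma u_iv_i.$$
A maximum of sums is at most the sum of the maxima, so applying a channel cannot increase the normalizer. That is, $\sum_w\max_u\pi(u)\tilde P_u(w)\le\mathcal N((1+\lambda)q)$. Hence
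$$\mathbb E_Q\frac{\tilde P_{\hat u}(w)}{P^q_{\hat u}(w)}=\frac1{\mathcal N(q)}\sum_w\pi(\hat u)\tilde P_{\hat u}(w)\le\frac{\mathcal N((1+\lambda)q)}{\mathcal N(q)}.\tag{13}$$

Use $q\le\frac12$ and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. They give
$$\ln\frac{\tilde P_u(w)}{P_u^q(w)}\ge\lambda\langle v,w\rangle-\lambda^2\|w\|_1-\frac{q\lambda\gamma}{1-q}\sum_{i\in A,\,w_i=0}u_iv_i-4n(q\lambda\gamma)^2.$$
Here $4\lambda\gamma\le1$, and
$$\frac1{1-q}\sum_{i\in A,\,w_i=0}u_iv_i\le\langle u,v\rangle+2qn+\|w\|_1+|A^c|.$$
Substituting these bounds in (13) proves the first claim.

For the second claim, put $F(x)=\ln(\mathcal N(e^x)/\pi^*)$ and $\lambda'=\ln(1+\lambda)\le\lambda$. The function $F$ is determined before $q_t$ is drawn, and $\ln q_t$ is uniform on an interval $[x_0,x_0+1]$. By (11), the first term of $J$ has conditional mean
$$\int_{x_0}^{x_0+1}\big(F(x+\lambda')-F(x)\big)\,dx=\int_{x_0+1}^{x_0+1+\lambda'}F-\int_{x_0}^{x_0+\lambda'}F\le\lambda\Gamma.$$
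The remaining terms are bounded by (10). $\square$

**Accumulated noise.** Define
$$\nu_t^j=\sum_{s\le t}\Big(\frac{w_s^j}{\gamma q_s}-u_s^j\Big),\qquad\Delta=n+\frac{T^2D}{\gamma^2}+\frac{T\eta n}\gamma.$$
Fix $v\in[-1,1]^n$. In round $s$, apply Lemma 3 to party $j$ with the vector $v/(eTq_s)$, which lies in $[-1,1]^n$. Iterating over the rounds gives
$$\mathbb E\exp\Big(\frac{\lambda\gamma}{eT}\langle v,\nu_t^j\rangle-\sum_{s\le t}J_s\Big)\le1.$$
The variables $J_s$ do not depend on $v$.

For any party $l$, let $V$ be an $\eta$-cover of $K_l\cup(-K_l)$ with $\ln|V|\le2D$. Sum the last inequality over $v\in V$ and apply Jensen's inequality. This gives
$$\mathbb E\max_{v\in V}\langle v,\nu_t^j\rangle\le\frac{eT}\gamma\Big(\frac{2D}\lambda+T\Gamma+2\lambda n\Big)+13en.$$
By (10), passing from $V$ to the set it covers costs at most $\eta\,\mathbb E\|\nu_t^j\|_1\le3T\eta n/\gamma$. Choose $\lambda=\frac12\sqrt{D/n}$, and note that $T\sqrt{Dn}/\gamma\le n+T^2D/\gamma^2$. For all $j,l$ and $t\le T$, we obtain
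$$\mathbb E\sup_{v\in K_l}|\langle v,\nu_t^j\rangle|=O(\Delta).\tag{14}$$

**Risk.** Fix $p^*\in\mathcal P$, with joint prediction vector $u^*$. Put
$$u_t=\sum_ja_ju_t^j,\qquad r_t=\sum_{s\le t}(y-u_s),\qquad c_t=\langle r_{t-1},u^*-u_t\rangle.$$
Since $r_{t-1}=\theta_t+\sum_ja_j\nu^j_{t-1}$, (12) and (14) give $\mathbb Ec_t\le\Gamma/\beta+O(\Delta)=O(\Delta)$.

We have $\|r_1\|_2^2\le4n$ and $c_1=0$. For $t\ge2$,
$$\begin{aligned}\|r_t\|_2^2&\le\|r_{t-1}\|_2^2+2\langle r_{t-1},y-u^*\rangle+2c_t+4n\\&\le\frac t{t-1}\|r_{t-1}\|_2^2+(t-1)\|y-u^*\|_2^2+2c_t+4n.\end{aligned}$$
Divide by $t$, sum over $t$, and divide by $T$:
$$\|r_T/T\|_2^2\le\|y-u^*\|_2^2+\frac1T\sum_{t=1}^T\frac{2c_t+4n}t.$$

The vector $r_T/T$ is the training residual of $\hat p$. So the expected training loss of $\hat p$ exceeds that of $p^*$ by $O(\Delta\ln T/(nT))$, which has the form (5). Passing to the population loss costs at most $4R_n\le4(\eta+\sqrt{2D/n})$, by symmetrization, contraction and Massart's finite class bound. This cost is absorbed in (5), because $\sqrt{D/n}\le1/T+TD/n$.

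If $\varepsilon\sqrt{n/D}\ge\ln n$, the last statement of the theorem follows by substituting $T$ in (5). Otherwise it holds because the loss is at most $2$. $\blacksquare$

### Proof of Corollary 1

A protocol can be simulated on pooled data, which gives one direction.

Conversely, a bounded class that is learnable under the squared loss has finite fat-shattering dimension at every scale [26, Ch. 19]. Fixing the components of the other parties shows that each $\mathcal H_j$ inherits this property from $\mathcal P$. For such a class and any fixed $\eta>0$, the logarithm of the $\ell_\infty$ covering number on $n$ points is $O(\ln^2n)$ [27]. The bound (5) can therefore be made arbitrarily small: choose $T$ large, then $\eta$ small, then $n$ large. $\blacksquare$

### Proof of Theorem 3

**The distributions.** Take $0<\rho\le\frac12$ and an integer $N\ge8n\rho^2\varepsilon^2$. For $v\in\{\pm1\}^N$, let $\varphi_v(x)=\rho\langle v,x\rangle$. Draw $X$ uniformly from $\{\pm e_1,\dots,\pm e_N\}$, a sign $\zeta$ with $\mathbb E[\zeta\mid X]=\varphi_v(X)$, and an independent uniform sign $\sigma$. Set
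$$\xi^1=X,\qquad\xi^2=\tfrac12(\sigma+\zeta),\qquad y=\tfrac12(1-\rho^2/2)\,\sigma.$$
Let $a_1=a_2=\frac12$, and let $\mathcal H_2$ contain only the identity on $[-1,1]$. Let $\mathcal H_1$ be any class whose convex hull contains every $\varphi_v$. Then $p^*=\frac12\xi^2-\frac14\varphi_v(X)$ belongs to $\mathcal P$.

We have $\mathbb E[\sigma\mid\xi^2]=\xi^2$, $\mathbb E[\varphi_v(X)\mid\xi^2]=\rho^2\xi^2$ and $\mathbb E[\xi^2\mid X]=\varphi_v(X)/2$. Hence $y-p^*$ has mean zero given either party's feature. Every output $\hat p=f_1(X)+f_2(\xi^2)$ therefore has excess loss $\frac12\mathbb E(\hat p-p^*)^2$.

The joint law of the two features dominates half the product of their marginals. The variance of a function of $X$ is at least the mean square of its odd part. So the excess loss is at least
$$\frac14\operatorname{Var}\Big(f_1(X)+\frac{\varphi_v(X)}4\Big)\ge\frac{\rho^2}{64N}\sum_{k=1}^N(v_k-\hat v_k)^2,\tag{15}$$
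where $\hat v_k=2(f_1(-e_k)-f_1(e_k))/\rho$ is computed by party 1.

**A fact about private signs.** Let $b$ be a uniform sign, and let $R$ have densities $p_\pm$ given $b=\pm1$. Suppose these two laws satisfy either privacy condition of the theorem, in both directions. Put $z=|\mathbb E[b\mid R]|=|p_+-p_-|/(p_++p_-)$. We claim that
$$\mathbb Ez^2\le\varepsilon^2.\tag{16}$$
Under the Rényi condition, $\mathbb Ez^2\le\frac12\chi^2(p_+\|p_-)\le\frac12(e^{\varepsilon^2}-1)\le\varepsilon^2$.

Under $(\varepsilon,\delta)$-privacy, put $z_0=\tanh(\varepsilon/2)$. Then
$$\mathbb E(z-z_0)_+=\frac{1-z_0}2\int\big[(p_+-e^\varepsilon p_-)_++(p_--e^\varepsilon p_+)_+\big]\le(1-z_0)\delta.$$
Since $z^2\le z_0^2+(1+z_0)(z-z_0)_+$, we get $\mathbb Ez^2\le\varepsilon^2/4+\delta\le\varepsilon^2$.

**The information bound.** We follow [25]. Condition on the labels and the public coins. Let $X$ and $\zeta$ now denote the whole sequences, and let $\Pi$ be the transcript. Write $P$ for the joint law under $v$, and $\bar P$ for the law when $X$ and $\zeta$ are independent. The latter does not depend on $v$.

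The probability of a transcript is a function of $X$ times a function of $\zeta$. Hence $X$ and $\zeta$ remain independent given $\Pi$ under $\bar P$. Put $R_i=(\Pi,X_{<i},\zeta_{>i})$. The chain rule gives
$$\mathrm{KL}(P_{X\Pi}\|\bar P_{X\Pi})\le I(X;\zeta)-I(X;\zeta\mid\Pi)\le\sum_{i=1}^n\big[I(X_i;\zeta_i)-I(X_i;\zeta_i\mid R_i)\big].$$

Let $\tilde P$ be the law in which only the $i$th pair is made independent. Under $\tilde P$, the two inputs are independent given $(X_{<i},\zeta_{>i})$. So $X_i$ and $\zeta_i$ are independent given $R_i$. Expanding $I(X_i;\zeta_i)=\mathrm{KL}(P_{X_i\zeta_iR_i}\|\tilde P_{X_i\zeta_iR_i})$ shows that the $i$th summand equals
$$\mathrm{KL}(P_{X_iR_i}\|\tilde P_{X_iR_i})+\mathrm{KL}(P_{\zeta_iR_i}\|\tilde P_{\zeta_iR_i})-\mathrm{KL}(P_{R_i}\|\tilde P_{R_i}).$$
With $b_i=\langle v,X_i\rangle$, the likelihood ratios in the first two terms are
$$1+\rho\,b_i\,\tilde{\mathbb E}[\zeta_i\mid R_i]\qquad\text{and}\qquad1+\rho\,\zeta_i\,\tilde{\mathbb E}[b_i\mid R_i].$$

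Under $\tilde P$, flipping $\zeta_i$ or the sign of $X_i$ changes one record of one party and nothing else. So (16) applies to both $\zeta_i$ and $b_i$. Using $\mathrm{KL}\le\chi^2$, each summand is at most $2\rho^2\varepsilon^2$.

Now take $v$ uniformly at random. Its coordinates are independent, so
$$\sum_kI(v_k;X,\Pi)\le I(v;X,\Pi)\le2n\rho^2\varepsilon^2\le N/4.$$
Given $(X,\Pi)$, the private coins of party 1 carry no information about $v$. Pinsker's inequality then gives $\mathbb E(v_k-\hat v_k)^2\ge1-2I(v_k;X,\Pi)$. By (15), the average excess risk is at least $\rho^2/128$.

**The classes.** First take $N=\lceil3\varepsilon\sqrt{dn}\rceil$ and $\rho^2=\min\{\frac14,d/N\}$, with
$$\mathcal H_1=\{x\mapsto\langle u,x\rangle:\|u\|_2^2\le d,\ \|u\|_\infty\le1\}.$$
This class contains every $\varphi_v$, and Cauchy–Schwarz gives $R_k\le\sqrt{d/k}$.

For a finite class, let $B$ be the smallest power of two that is at least $\max\{4,3\varepsilon\sqrt{n/d}\}$. Set $N=dB$ and $\rho^2=1/B$. Let $\mathcal H_1$ consist of the linear functions whose coefficients, on each of $d$ blocks of length $B$, form a signed row of a Hadamard matrix. There are $(2B)^d$ such functions. By Parseval and Cauchy–Schwarz, the Hadamard coefficients of $\rho v$ on each block have $\ell_1$ norm at most $1$. Thus every $\varphi_v$ lies in the convex hull.

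In both cases $N\ge8n\rho^2\varepsilon^2$, and $\rho^2$ is at least a universal constant times $\min\{1,\sqrt{d/n}/\varepsilon\}$. $\blacksquare$
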